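# Online Continuous Submodular Maximization: From Gradients to Chords

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the regret bounds of Zhang, Chen, Hassani and Karbasi (2019) for monotone DR-submodular maximization. Their main result is a bandit algorithm with $(1-1/e)$-regret $O(T^{8/9})$. We prove this guarantee, improved to $O(T^{3/4})$, from an elementary fact about chords of concave functions of one variable. The proof needs no smoothed objective, shrunken constraint set, blocking or barrier function. A second short argument proves their three theorems for their own algorithms, with the same parameters and bounds that are no larger.

## 1 Introduction

Submodular functions model diminishing returns in problems such as summarization, sensor placement and budget allocation. We work with their continuous counterparts. A differentiable function $F:\mathcal X\to\mathbb R_{\ge0}$ on a box $\mathcal X\subseteq\mathbb R^d_{\ge0}$ is *DR-submodular* if $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$, where vectors are compared coordinatewise (Bian et al., 2017).

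In the online problem, an adversary fixes functions $F_1,\dots,F_T$ before play begins. In round $t$ the player picks a point $y_t$ in a known convex set $\mathcal K\subseteq\mathcal X$ and earns $F_t(y_t)$. Since the factor $1-1/e$ is hard to beat even offline, performance is measured by

$$\mathcal R_T=(1-1/e)\max_{x\in\mathcal K}\sum_{t=1}^TF_t(x)-\sum_{t=1}^TF_t(y_t).$$

Zhang, Chen, Hassani and Karbasi (2019), henceforth ZCHK, bound $\mathbb E[\mathcal R_T]$ in three settings:

- **OCSM**, where the player sees one stochastic gradient of each $F_t$;
- **BCSM**, the bandit problem, where the player sees only $F_t(y_t)$;
- **RBSM**, a bandit problem for set functions, where infeasible sets earn nothing but reveal their value.

Their principal result is the bound for BCSM. The first setting prepares for it, and the third applies it.

The simplest later proofs that we know for BCSM give $O(T^{4/5})$ (Zhang et al., 2024; Pedramfar and Aggarwal, 2024, 2027). They start from the boosting inequality of Zhang et al. (2022), which reduces the problem to online linear optimization by averaging gradients along the ray from $0$ to the current point. To estimate these gradients, they smooth each objective over a ball and invoke the spherical identity of Flaxman et al. (2005). They must then check that smoothing preserves the hypotheses, shrink $\mathcal K$ so that the balls fit, and pay for both changes. Wan et al. (2023) reach $O(T^{3/4}\log T)$ with ellipsoidal smoothing and a self-concordant barrier.

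Our main proof (Theorem 2) replaces all of these smoothing steps by one application of the mean value theorem. Boosting uses only two one-sided inequalities for the gradient. The slopes of forward chords along the coordinate axes satisfy one of them exactly and the other up to a second-order error. These chords also fit inside $\mathcal K$ without any shrinking. The resulting bound is at most that of ZCHK for every $T$, constants included.

ZCHK state their theorems for three particular algorithms, which the works above replace with others. We therefore also prove the theorems for those algorithms (Theorems 1, 3 and 4). The original analysis controls the mean squared error of an averaged gradient under sampling without replacement, through several inductions. We need only the mean of that average, which obeys a deterministic recursion. For the mere existence of a one-gradient algorithm, the argument of Zhang et al. (2022) already takes a few lines, and we do not shorten it.

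Table 1 compares the bandit proofs. Appendix A gives further related work and the origin of each borrowed idea.

**Table 1: Proofs of sublinear regret for BCSM.**

| Work | Reduction to linear rewards | Use of function values | Regret |
|---|---|---|---|
| ZCHK | Frank–Wolfe, blocks, variance reduction | ball smoothing, shrunken set | $O(T^{8/9})$ |
| Pedramfar et al. (2024) | Frank–Wolfe, blocks | ball smoothing, shrunken set | $\tilde O(T^{5/6})$ |
| Zhang et al. (2024); Pedramfar and Aggarwal (2024) | boosting | ball smoothing, shrunken set | $O(T^{4/5})$ |
| Wan et al. (2023) | boosting, blocks | ellipsoidal smoothing, barrier | $O(T^{3/4}\log T)$ |
| **Theorem 2** | boosting | chord slopes | $O(T^{3/4})$ |

## 2 Preliminaries

**Monotonicity and Smoothness.** A function $F$ is *monotone* if $\nabla F\ge0$. It is *$L_2$-smooth* if $\nabla F$ is $L_2$-Lipschitz in the Euclidean norm, in which case $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-\frac{L_2}2\|y-x\|^2$.

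**Diminishing Returns.** Let $F$ be monotone and DR-submodular on a box containing $w$ and $y$. Put $s_i=\max\{y_i-w_i,0\}$, and let $e_i$ be the $i$-th unit vector. Then

$$F(y)-F(w)\le\sum_{i=1}^d\big[F(w+s_ie_i)-F(w)\big]\le\langle\nabla F(w),s\rangle.\tag{1}$$

Indeed, $F(y)\le F(w+s)$. Move from $w$ to $w+s$ one coordinate at a time. As $\nabla F$ is nonincreasing, the $i$-th move gains at most what it would gain starting from $w$, which in turn is at most $s_i\,\partial_iF(w)$.

**Geometric Notation.** We write $D$ for the diameter of $\mathcal K$, $R=\max_{x\in\mathcal K}\|x\|$ for its radius, $\Pi_{\mathcal K}$ for the Euclidean projection onto it, and $\mathbf 1$ for the all-ones vector. The point $x^*$ maximizes $\sum_tF_t$ over $\mathcal K$.

## 3 Online Maximization with One Gradient per Function

The three algorithms of ZCHK share the following scheme. Like them, we treat its parameters $K$, $L$ and $Q=T/L$ as integers.

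> **Algorithm 1: Blocked Frank–Wolfe (ZCHK)**
>
> **Input:** a convex set $\mathcal P$ with least element $u$, a block length $L$, a number $K\le L$ of online linear maximization oracles on $\mathcal P$, and weights $\rho_1,\dots,\rho_K$.
>
> For each block $q=1,\dots,Q$ of $L$ consecutive rounds:
>
> 1. Let $v_q^{(k)}$ be the output of oracle $k$. Set $x_q^{(1)}=u$, $\;x_q^{(k+1)}=x_q^{(k)}+(v_q^{(k)}-u)/K$, and $x_q=x_q^{(K+1)}$.
> 2. Label the rounds of the block $t_{q,1},\dots,t_{q,L}$ uniformly at random.
> 3. Play the block. For $k\le K$, round $t_{q,k}$ supplies a vector $g_{q,k}$.
> 4. Set $d_q^{(0)}=0$ and $d_q^{(k)}=(1-\rho_k)d_q^{(k-1)}+\rho_kg_{q,k}$. Give oracle $k$ the reward vector $d_q^{(k)}$.

Each $x_q^{(k)}$ is a convex combination of $u$ and oracle outputs, so it lies in $\mathcal P$.

`Mono-Frank-Wolfe` takes $\mathcal P=\mathcal K$, $u=0$ and $L=K=T^{3/5}$, assumed even. It plays $x_q$ throughout block $q$, and $g_{q,k}$ is a stochastic gradient of $F_{t_{q,k}}$ at $x_q^{(k)}$. Its weights are $\rho_k=2/(k+3)^{2/3}$ for $k\le K/2+1$ and $\rho_k=1.5/(K-k+2)^{2/3}$ for larger $k$.

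**Assumption 1.** $\mathcal K$ is compact and convex, and $0\in\mathcal K$.

**Assumption 2.** Each $F_t$ is nonnegative, monotone, DR-submodular, $L_1$-Lipschitz and $L_2$-smooth.

**Assumption 3.** Each stochastic gradient is bounded, and is unbiased given everything that precedes the query.

**Assumption 4.** On the first $n$ vectors it receives, each oracle has regret at most $C\sqrt n$.

One lemma covers every instance of the scheme. Let $q(t)$ be the block containing round $t$.

**Lemma 1** (Proof in Appendix B). *Let $\mathcal P$ have diameter at most $D$ and lie within distance $R$ of $u$. Let $H_1,\dots,H_T$ satisfy Assumption 2 on a box containing $\mathcal P$. Suppose that Assumption 4 holds and that $1\le1/\rho_k\le1+K^{2/3}$ for all $k$. Suppose also that $g_{q,k}$ has mean $\nabla H_{t_{q,k}}(x_q^{(k)})$ given the history through step 2 of block $q$. Then for every $y\in\mathcal P$,*

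$$\mathbb E\sum_{t=1}^T\big[(1-1/e)H_t(y)-H_t(x_{q(t)})\big]\le CL\sqrt Q+\frac{D(L_1+L_2R)T}{K^{1/3}}+\frac{L_2D^2T}{2K}.$$

**Theorem 1** (Proof in Appendix B). *Under Assumptions 1–4, `Mono-Frank-Wolfe` plays only points of $\mathcal K$, and*

$$\mathbb E[\mathcal R_T]\le\big(C+D(L_1+L_2R)\big)T^{4/5}+\tfrac12L_2D^2T^{2/5}.$$

Theorem 1 of ZCHK has the same second term. Its leading coefficient is $C+D^2+N$, with a constant $N\ge32(2L_1+L_2R)^2$. Ours is no larger, because $ab\le a^2+b^2$.

## 4 Continuous Maximization with Bandit Feedback

The bandit theorem has two more hypotheses.

**Assumption 5.** For some $r>0$, the set $\mathcal K$ contains every nonnegative vector of norm at most $r$.

**Assumption 6.** Each $F_t$ is at most $M_1$ on $\mathcal K$.

Put $c=r/(\sqrt d+2)$. For down-closed $\mathcal K$, under Assumptions 1, 2 and 4–6, Theorem 2 of ZCHK bounds the expected regret by

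$$\mathcal B(T)=N'T^{8/9}+\frac{3c}{4^{1/3}}\big[2L_1^2+(3L_2R+2L_1)^2\big]T^{2/3}+\tfrac12L_2D^2T^{1/3},$$

where

$$N'=(1-\tfrac1e)\Big[\frac{(\sqrt d+1)R}r+\sqrt d\Big]cL_1+(2-\tfrac1e)cL_1+2M_1+\frac{3\cdot4^{1/6}d^2M_1^2}c+\frac{3D^2}{4c}+C.$$

Sections 4.1 and 4.2 give our main proof of this guarantee. They use neither Algorithm 1 nor Lemma 1.

### 4.1 Chord Slopes

If $h>0$ and the points $w,w+he_1,\dots,w+he_d$ lie in $\mathcal X$, define the vector $S_hF(w)$ by

$$\big(S_hF(w)\big)_i=\frac{F(w+he_i)-F(w)}h.$$

This vector may differ from $\nabla F(w)$ by order $h$. In the two inequalities that we need, however, the loss is only of order $h^2$.

**Lemma 2** (Proof in Appendix C). *Let $F$ be monotone, DR-submodular and $L_2$-smooth. Then $S_hF(w)\le\nabla F(w)$, and for every $y\in\mathcal X$,*

$$F(y)-F(w)\le\langle S_hF(w),y\rangle+\tfrac12dL_2h^2.$$

### 4.2 A Bandit Algorithm without Smoothing

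Fix $\varepsilon\in(0,1]$. At the point $zx$ of the ray from $0$ to $x\in\mathcal K$, we use chords of length

$$h(z)=r\min\big\{\sqrt{\varepsilon/d},\;1-z\big\},\qquad0\le z\le1-\varepsilon.$$

The first term keeps the error in Lemma 2 of order $\varepsilon$. The second makes $zx+h(z)e_i$ a convex combination of $x$, $re_i$ and $0$, and hence a point of $\mathcal K$.

> **Algorithm 2: `Chord-Ascent`**
>
> **Input:** $\varepsilon\in(0,1]$ and a step size $\eta$. Set $x_1=0$.
>
> For $t=1,\dots,T$:
>
> 1. Draw $z\in[0,1/\varepsilon]$, $i\in\{1,\dots,d\}$ and $b\in\{0,1\}$ uniformly and independently.
> 2. *Exploitation.* If $z>1-\varepsilon$, play $y_t=x_t$ and set $g_t=0$.
> 3. *Exploration.* Otherwise play $y_t=zx_t+b\,h(z)e_i$ and set
> $$g_t=\frac{2d\,e^{z-1}}{\varepsilon h(z)}\,(2b-1)\,F_t(y_t)\,e_i.$$
> 4. Set $x_{t+1}=\Pi_{\mathcal K}(x_t+\eta g_t)$.

**Theorem 2** (Proof in Appendix C). *Suppose that Assumptions 1, 2, 5 and 6 hold. Set $\varepsilon=T^{-1/4}$ and $\eta=R/(V\sqrt T)$, where $V=2d\sqrt{d+1}\,M_1/(r\varepsilon)$. Then `Chord-Ascent` plays only points of $\mathcal K$, and for every $T\ge1$,*

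$$\mathbb E[\mathcal R_T]\le\Big(2M_1+\frac{L_2r^2}2+\frac{2d\sqrt{d+1}\,M_1R}r\Big)T^{3/4}\le\mathcal B(T).$$

Neither down-closedness nor Assumption 4 is needed.

The projection can also be avoided. Step 4 may be replaced by any online linear optimizer with regret $O(G\sqrt T)$ on adaptively chosen vectors of norm at most $G$. Since $\|g_t\|=O(\varepsilon^{-2})$, the same proof gives regret $O(\varepsilon T+\varepsilon^{-2}\sqrt T)$. This is $O(T^{5/6})$ for $\varepsilon=T^{-1/6}$.

### 4.3 The Original Bandit Algorithm

Put $\delta=cT^{-1/9}$ and $\alpha=(\sqrt d+1)\delta/r<1$. `Bandit-Frank-Wolfe` is Algorithm 1 with

$$\mathcal P=(1-\alpha)\mathcal K+\delta\mathbf 1,\quad u=\delta\mathbf 1,\quad L=T^{7/9},\quad K=T^{2/3},\quad\rho_k=2/(k+2)^{2/3}.$$

In round $t=t_{q,k}$ with $k\le K$, it explores. It draws $\theta$ uniformly from the unit sphere, plays $y_t=x_q^{(k)}+\delta\theta$, and sets $g_{q,k}=(d/\delta)F_t(y_t)\theta$. In the other rounds it plays $x_q$. As in ZCHK, Assumption 4 is a hypothesis about the vectors actually given to the oracles, whose norms here depend on $\delta$.

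**Theorem 3** (Proof in Appendix D). *Under Assumptions 1, 2 and 4–6, `Bandit-Frank-Wolfe` plays only points of $\mathcal K$, and $\mathbb E[\mathcal R_T]\le\mathcal B(T)$.*

## 5 Set Maximization with Responsive Feedback

Now the rewards are set functions $f_t$ on $\{1,\dots,d\}$, the feasible sets are the independent sets of a matroid, and $\mathcal K$ is the matroid polytope. A player who chooses $Y_t$ observes $f_t(Y_t)$, and earns that value only if $Y_t$ is independent. Regret is measured against $1-1/e$ times the best fixed independent set.

**Assumption 7.** Each $f_t$ is monotone and submodular, with values in $[0,M_1]$.

Let $Y(x)$ contain each element $i$ independently with probability $x_i$, and let $F_t(x)=\mathbb E f_t(Y(x))$ be the multilinear extension. We use two facts from Calinescu et al. (2011):

- $F_t$ is monotone and DR-submodular on $[0,1]^d$.
- Randomized pipage rounding turns any $x\in\mathcal K$, without access to $f_t$, into an independent set $Y$ with $\mathbb Ef_t(Y)\ge F_t(x)$.

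Following ZCHK, we *round* a bandit algorithm in two ways. When it explores at $y_t$, we play $Y(y_t)$ and report the observed value in place of $F_t(y_t)$. When it exploits, we play the pipage rounding of $y_t$. Rounding `Bandit-Frank-Wolfe` gives their `Responsive-Frank-Wolfe`.

**Theorem 4** (Proof in Appendix E). *Suppose that Assumptions 5 and 7 hold, and put $D=R=\sqrt d$, $L_1=2M_1\sqrt d$ and $L_2=4M_1\sqrt{d(d-1)}$. Then rounded `Chord-Ascent` satisfies the regret bound of Theorem 2. If Assumption 4 also holds, `Responsive-Frank-Wolfe` has expected regret at most $\mathcal B(T)$.*

This implies Theorem 3 of ZCHK, whose bound is $\mathcal B(T)$ at these values with two coefficients enlarged.

## 6 Conclusion

For monotone DR-submodular functions, forward chord slopes can take the place of gradients in the boosting argument. This gives an elementary proof of the bandit guarantee of ZCHK, with regret $O(T^{3/4})$. The theorems about their original algorithms follow from one lemma on the mean of the averaged gradient.

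## Appendix A. Further Related Work

The weight $e^{z-1}$ and the integration along a ray in Appendix C are due to Zhang et al. (2022), who build on Filmus and Ward (2014). The analysis of the projected step is that of Zinkevich (2003). Coordinate differences go back to Kiefer and Wolfowitz (1952), and Lian et al. (2024) use them for offline DR-submodular optimization.

The closest precedent for Algorithm 2 is the multilinear algorithm of Wan et al. (2023). It also samples a point of the ray and a signed value at one end of a coordinate chord. For multilinear functions such a chord has exactly the slope of the derivative, and for general functions those authors turn to smoothing. What we add is Lemma 2, together with a chord length that removes the need for a barrier or a shrunken set. Signed estimates from feasible plays also appear in Niazadeh et al. (2021), who obtain a $T^{5/6}$ rate for BCSM, and in the framework of Quinn and Aggarwal (2026).

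The Frank–Wolfe recursion in Appendix B is standard (Bian et al., 2017; Chen et al., 2018). Pedramfar et al. (2024) observed that online linear oracles need only unbiased feedback, and removed the averaging from the algorithm. Lemma 1 combines their observation with a bound on the bias that averaging introduces.

Several of these works apply beyond the hypotheses of ZCHK. The later bandit results in Table 1 do not require Assumption 5, and Pedramfar and Aggarwal (2024) do not require smoothness. For matroids, Wan and Zhang (2026) and Quinn and Aggarwal (2026) obtain $\tilde O(T^{2/3})$ regret without responsive feedback.

## Appendix B. Proof of Theorem 1

*Proof of Lemma 1.* Fix a block $q$ and condition on the history through its step 1. This fixes the points $v^{(k)}=v_q^{(k)}$ and $x^{(k)}=x_q^{(k)}$. Let $H$ be the average of the $H_t$ over the block, and put $a_k=\nabla H(x^{(k)})$.

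Each $t_{q,k}$ is uniform on the block, so $g_{q,k}$ has conditional mean $a_k$. By linearity, the conditional mean $m_k$ of $d_q^{(k)}$ satisfies

$$a_k-m_k=(1-\rho_k)(a_k-m_{k-1}),\qquad m_0=0.$$

Put $a_0=0$, $\beta_k=\|a_k-m_k\|$ and $\lambda=K^{2/3}$. Since $0\le1-\rho_k\le\lambda/(1+\lambda)$,

$$(1+\lambda)\beta_k\le\lambda\beta_{k-1}+\lambda\|a_k-a_{k-1}\|.$$

We have $\|a_1\|\le L_1$, and $\|a_k-a_{k-1}\|\le L_2R/K$ for $k\ge2$. Summing over $k$ therefore gives

$$\sum_{k=1}^K\beta_k\le K^{2/3}(L_1+L_2R).\tag{2}$$

Let $\Delta_k=H(y)-H(x^{(k)})$. Since $y\ge u$, $x^{(k)}\ge u$ and $a_k\ge0$, inequality (1) gives $\Delta_k\le\langle a_k,y-u\rangle$. By smoothness,

$$\begin{aligned}\Delta_{k+1}&\le\Delta_k-\frac{\langle a_k,v^{(k)}-u\rangle}K+\frac{L_2D^2}{2K^2}\\&\le\Big(1-\frac1K\Big)\Delta_k+\frac{\langle m_k,y-v^{(k)}\rangle+D\beta_k}K+\frac{L_2D^2}{2K^2}.\end{aligned}$$

Unroll this recursion, using (2) and $(1-1/K)^K\Delta_1\le H(y)/e$:

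$$(1-\tfrac1e)H(y)-H(x_q)\le\frac1K\sum_{k=1}^K\Big(1-\frac1K\Big)^{K-k}\langle m_k,y-v^{(k)}\rangle+\frac{D(L_1+L_2R)}{K^{1/3}}+\frac{L_2D^2}{2K}.$$

Now take expectations and sum over $q$. For each $k$, the inner products add up to $\mathbb E\sum_q\langle d_q^{(k)},y-v_q^{(k)}\rangle\le C\sqrt Q$. Multiplying by $L$ proves the lemma. ∎

*Proof of Theorem 1.* Each $1/\rho_k$ is at least $1$ and at most $\max\{(K+3)^{2/3}/2,\,K^{2/3}\}\le1+K^{2/3}$. Apply Lemma 1 with $H_t=F_t$, $y=x^*$, $L=K=T^{3/5}$ and $Q=T^{2/5}$. ∎

## Appendix C. Proof of Theorem 2

### C.1 The Regret Bound

*Proof of Lemma 2.* Fix $i$, and let $\sigma$ be the $i$-th coordinate of $S_hF(w)$. The function $\varphi(s)=F(w+se_i)-F(w)$ is concave and nondecreasing. By the mean value theorem, $\sigma=\varphi'(\xi)$ for some $\xi\in(0,h)$. Hence $0\le\sigma\le\varphi'(0)=\partial_iF(w)$. Moreover, the concave function $\varphi(s)-\sigma s$ is largest at $\xi$, so throughout its domain

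$$\varphi(s)-\sigma s\le\int_0^\xi\big(\varphi'(\tau)-\varphi'(\xi)\big)\,d\tau\le\tfrac12L_2h^2.$$

Take $s=\max\{y_i-w_i,0\}\le y_i$, sum over $i$, and apply the first inequality in (1). ∎

*Proof of Theorem 2.* All plays are feasible by the choice of $h(z)$. Fix a round $t$, write $F=F_t$ and $x=x_t$, and let $\mathbb E_t$ denote expectation given the earlier rounds.

**The estimate.** The variable $z$ has density $\varepsilon$. Averaging over $b$, $i$ and $z$ gives

$$\mathbb E_t[g_t]=\int_0^{1-\varepsilon}e^{z-1}S_{h(z)}F(zx)\,dz\tag{3}$$

and

$$\mathbb E_t\|g_t\|^2\le\frac{4d^2M_1^2}{\varepsilon r^2}\int_0^{1-\varepsilon}\Big(\frac d\varepsilon+\frac1{(1-z)^2}\Big)dz\le\frac{4d^2(d+1)M_1^2}{\varepsilon^2r^2}=V^2.\tag{4}$$

**The ray.** Let $\psi(z)=e^{z-1}\big(F(x^*)-F(zx)\big)$ for $z\in[0,1]$. Then

$$\psi'(z)=e^{z-1}\big(F(x^*)-F(zx)-\langle\nabla F(zx),x\rangle\big).$$

This is always at most $M_1$. For $z\le1-\varepsilon$, the two parts of Lemma 2 and $x\ge0$ give

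$$\psi'(z)\le e^{z-1}\langle S_{h(z)}F(zx),\,x^*-x\rangle+\tfrac12\varepsilon L_2r^2.$$

Integrate over $[0,1]$, using (3) and $F(0)\ge0$:

$$(1-\tfrac1e)F(x^*)-F(x)\le\psi(1)-\psi(0)\le\langle\mathbb E_t[g_t],x^*-x\rangle+\varepsilon\big(M_1+\tfrac12L_2r^2\big).\tag{5}$$

**The update.** Projection does not increase the distance to $x^*$, so

$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\eta\langle g_t,x^*-x_t\rangle+\eta^2\|g_t\|^2.$$

Summing over $t$ and using (4), we get

$$\mathbb E\sum_{t=1}^T\langle g_t,x^*-x_t\rangle\le\frac{R^2}{2\eta}+\frac{\eta V^2T}2=RV\sqrt T.$$

A round explores with probability at most $\varepsilon$, and rewards are nonnegative. Thus $\mathbb E_t[F_t(y_t)]\ge F_t(x_t)-\varepsilon M_1$. Summing (5) over $t$ now yields

$$\mathbb E[\mathcal R_T]\le\varepsilon T\big(2M_1+\tfrac12L_2r^2\big)+RV\sqrt T.$$

With $\varepsilon=T^{-1/4}$, this is the stated $T^{3/4}$ bound. ∎

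### C.2 Comparison of Constants

It remains to check that this bound is at most $\mathcal B(T)$. Since $r\le R\le D$, the AM–GM inequality gives

$$\frac{2d\sqrt{d+1}\,M_1R}r\le\frac{2dM_1D}c\le\frac{2d^2M_1^2}c+\frac{D^2}{2c}$$

and

$$\tfrac12L_2r^2T^{3/4}\le D(L_1+L_2R)T^{7/9}\le\frac{D^2}{4c}T^{8/9}+c(L_1+L_2R)^2T^{2/3}.\tag{6}$$

Our bound is therefore at most

$$\Big(2M_1+\frac{2d^2M_1^2}c+\frac{3D^2}{4c}\Big)T^{8/9}+c(L_1+L_2R)^2T^{2/3},$$

which $\mathcal B(T)$ dominates term by term. ∎

## Appendix D. Proof of Theorem 3

If $\|w\|\le1$, then $\delta(\mathbf 1+w)$ is nonnegative and has norm at most $\alpha r$. By Assumption 5 it lies in $\alpha\mathcal K$. Hence

$$\mathcal P+\delta w\subseteq(1-\alpha)\mathcal K+\alpha\mathcal K=\mathcal K,$$

and all plays are feasible.

Write $\mathcal X=\prod_i[0,\ell_i]$. On the box $\prod_i[\delta,\ell_i-\delta]\supseteq\mathcal P$, define $H_t(x)=\mathbb E F_t(x+\delta w)$, with $w$ uniform in the unit ball. As an average of translates of $F_t$, the function $H_t$ satisfies Assumption 2, and $H_t\le F_t+L_1\delta$. The identity of Flaxman et al. (2005) states that

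$$\nabla H_t(x)=\frac d\delta\,\mathbb E\big[F_t(x+\delta\theta)\theta\big]$$

for $\theta$ uniform on the unit sphere. Also $1\le(k+2)^{2/3}/2\le1+K^{2/3}$ for $1\le k\le K$. Thus Lemma 1 applies.

Take $y=(1-\alpha)x^*+\delta\mathbf 1$. Since $y+\delta w\ge(1-\alpha)x^*$, we have $H_t(y)\ge F_t(x^*)-\alpha L_1R$. Round $t$ earns at least $H_t(x_{q(t)})-L_1\delta$, except that each of the $QK=T^{8/9}$ exploring rounds may earn up to $M_1$ less. Adding these losses to the bound of Lemma 1 gives

$$\begin{aligned}\mathbb E[\mathcal R_T]\le{}&\Big[(1-\tfrac1e)\frac{(\sqrt d+1)R}r\,cL_1+cL_1+M_1+C\Big]T^{8/9}\\&+D(L_1+L_2R)T^{7/9}+\tfrac12L_2D^2T^{1/3}.\end{aligned}$$

By the second inequality in (6), this is at most $\mathcal B(T)$. ∎

## Appendix E. Proof of Theorem 4

The matroid polytope satisfies Assumption 1. Its diameter and radius are at most $\sqrt d$, and our proofs remain valid with this upper bound in place of $D$ and $R$.

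The first partial derivatives of $F_t$ are averages of marginal values, so they lie in $[0,M_1]$. By multilinearity, the mixed second partial derivatives are differences of two such averages, and the pure ones vanish. Hence Assumptions 2 and 6 hold with the stated constants.

Appendices C and D use the value observed in an exploring round only through its conditional mean $F_t(y_t)$ and its range $[0,M_1]$. Both are unchanged when that value is $f_t(Y(y_t))$. They use the reward of an exploring round only through its nonnegativity, so an infeasible set causes no further loss.

In an exploiting round, pipage rounding earns at least $F_t(y_t)$ in expectation. Finally, $\sum_tF_t(x^*)\ge\sum_tf_t(X)$ for every independent set $X$, because the indicator vector of $X$ lies in $\mathcal K$. Both regret bounds therefore carry over. ∎
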